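\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Et}{\mathrm E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Model-Based Reinforcement Learning with a Generative Model\\ Attains the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a generative model are needed to find an $\epsilon$-optimal policy in a discounted Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. Planning in the empirical MDP (the plug-in approach) is known to be optimal up to a constant factor among learners whose queries are fixed in advance. We identify the constant and show that the plug-in approach attains it. For long horizons and many states, the minimax number of samples is
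\[
\Big(\frac{\pi}{8}+o(1)\Big)\frac{SA\,H^3\log(SA)}{\epsilon^2},
\]
provided that $\epsilon=o(H)$ and the failure probability is $(SA)^{-o(1)}$. This holds from a given start distribution when $\log S=o(H\log A)$, and at all states simultaneously when $\log S=o(\log A)$. We also find the constant for a fixed discount factor. The upper bounds hold at every sample size, with no higher-order terms.

We improve the known guarantees in two further ways. From a given start distribution, $O(H^4\log A/\epsilon^2)$ samples per state-action pair suffice at constant confidence, however large $S$ is. In addition, with $N$ samples and at most $B$ successors per pair, the error of an inexact planner is amplified by a factor of order $1+H\min\{1,B/N\}$ rather than $H$, and this factor is tight. The analysis traps the empirical optimal value between the values of two tilted MDPs that are close to the true one in relative entropy.
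\end{abstract}

\section{Introduction}

Does a learner lose anything by treating an estimated model as if it were the truth? The cleanest setting for this question is the generative model of \citet{kearns1999}, in which the learner may draw independent next states from any state-action pair. The plug-in approach draws $N$ of them from every pair, forms the empirical MDP, and hands it to a planner.

\citet{aky2020} proved that this approach is minimax optimal up to a logarithmic factor. Their main theorem says that if $\epsilon\le\sqrt H$ and $N\gtrsim H^3\log(SAH/\delta)/\epsilon^2$, then with probability $1-\delta$ any $\eopt$-optimal policy of the empirical MDP loses at most
\begin{equation}\label{eq:aky}
\epsilon+9H\eopt
\end{equation}
in the true MDP. Later work removed the restriction on $\epsilon$ and the horizon inside the logarithm. The sample complexity of non-adaptive learning is now known up to a constant factor \citep{zc2026}.

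A constant factor does not settle the opening question. Pessimism, shrinkage or bias correction could still save most of the samples. We show that in a broad asymptotic regime no such modification saves even a fixed fraction of them in the worst case. We also determine when the factor $H$ in \eqref{eq:aky} is necessary.

\subsection{Our Contributions}

Table~\ref{tab} compares our results with earlier ones. \citet{azar2013} obtained the rate $H^3/\epsilon^2$ for the plug-in policy when $\epsilon\le\sqrt{H/S}$, and \citet{sidford2018} obtained it for $\epsilon\le1$ with a model-free method. After \citet{aky2020}, the full range $\epsilon\le H$ was reached by \citet{li2024} with a perturbed planner and by \citet{zc2025} without perturbation.

The closest work is \citet{zc2026}. Their Theorem~1 bounds the loss by $37\sqrt{H^3\log(16SA/\delta)/N}$ when $\eopt\le H/N$, and they prove a lower bound of the same order for non-adaptive sampling. They do not try to optimize constants, and their two sample sizes differ by a factor of about $10^8$. We make three contributions.

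\emph{The exact constant.} Let
\[
\Lambda=\Lambda(\gamma)=\sum_{t\ge1}\gamma^t\sqrt t,\qquad\text{so that}\qquad \frac{\Lambda^2}{2}\sim\frac{\pi}{8}H^3\quad\text{as }\gamma\to1 .
\]
From a given start distribution, the leading term of our bound on the plug-in loss is $\Lambda\sqrt{\log(SA)/(2N)}$. The bound at all states simultaneously has a second term $\Lambda\sqrt{\log S/(2N)}$. We construct MDPs on which every non-adaptive learner loses $(1-o(1))\Lambda\sqrt{\log(SA)/(2N)}$.

\emph{A bound free of the number of states.} From a given start distribution, $\log(SA)$ can be replaced by $O(H\log A)$. Sample sizes independent of $S$ are familiar for tree-based planners that draw fresh samples at every node \citep{kmn1999,kmn2002}, and \citet{kalyan2025} relate such planners to the plug-in approach. Our bound is for the ordinary empirical MDP, which reuses its samples at every step.

\emph{The price of inexact planning.} We replace $9H\eopt$ in \eqref{eq:aky} by $O(1+H\min\{1,B/N\})\,\eopt$, where $B\le S$ bounds the number of successors of a pair, and we prove a matching lower bound. The gain can be a full factor of $H$.

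The analysis does not use Bernstein's inequality or the Bellman equation for the variance. It combines the absorbing MDP of \citet{aky2020} and the monotone residual of \citet{zc2026} with Chernoff's bound and Pinsker's inequality. The lower bound rests on a Markov chain for which Pinsker's inequality is asymptotically tight at all times at once.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Reference & Samples per pair, divided by $H^3/\epsilon^2$ & $\epsilon$-range & Tolerance\\
\midrule
\citet{azar2013} & $O(\log(SA/\delta))$ & $(0,\sqrt{H/S}]$ & --\\
\citet{aky2020} & $O(\log(SAH/\delta))$ & $(0,\sqrt H]$ & $\epsilon/H$\\
\citet{li2024} & $O(\log(SAH/(\epsilon\delta)))$ & $(0,H]$ & --\\
\citet{zc2026} & $1369\log(16SA/\delta)$ & $(0,H]$ & $H/N$\\
This work & $\frac\pi8\big(\sqrt{\log(3SA/\delta)}+\sqrt{\log(3S/\delta)}\big)^2$ & $(0,H]$ & $\epsilon/\kappa$\\
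This work, given start & $\frac\pi8\big(\sqrt{\log(3SA/\delta)}+2\sqrt{\log(23/\delta)}\big)^2$ & $(0,H]$ & $\epsilon/\kappa$\\
This work, given start & $O(H\log A+\log(1/\delta))$ & $(0,H]$ & $\epsilon/\kappa$\\
\midrule
\citet{zc2026} & $\frac1{69984}\log(SA/(8\delta))$ & $(0,H/54]$ & \\
This work, given start & $(\frac\pi8-o(1))\log(SA)$ & $o(H)$ & \\
\bottomrule
\end{tabular}
\caption{\textbf{Upper bounds (top) and lower bounds (bottom) for non-adaptive sampling.} The tolerance is the order of planning error for which the stated theorem gives loss $O(\epsilon)$. The factor $\kappa\in[1,H]$ is defined in Theorem~\ref{thm:main}. Our explicit constants are for an exact planner. The last row holds as $\gamma\to1$ in the regime of Corollary~\ref{cor}.}
\label{tab}
\end{table}

\section{Setting}

\paragraph{Markov Decision Process}
An MDP $M=(\cS,\cA,P,r,\gamma)$ has $S$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and unknown next-state distributions $P_{s,a}$. We put $H=1/(1-\gamma)$ and let $B\le S$ be the largest support size of any $P_{s,a}$.

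Policies are stationary and may be randomized. We denote them by $\mu$, since $\pi$ is needed for the number. The value of $\mu$ is $V^\mu(s)=\Et[\sum_{t\ge0}\gamma^tr(s_t,a_t)\mid s_0=s]$, and $Q^\mu=r+\gamma PV^\mu$. We fix a deterministic optimal policy $\mu^\star$, with values $V^\star$ and $Q^\star$. For a distribution $\nu$ on $\cS$ we write $V(\nu)=\sum_s\nu(s)V(s)$.

\paragraph{Generative Model}
We draw $N$ independent samples from each $P_{s,a}$, independently across pairs, and let $\wh P_{s,a}$ be their empirical distribution. The empirical MDP $\wh M$ has kernel $\wh P$, and its value functions carry hats.

Our minimax lower bound covers a larger class. An \emph{oblivious learner with budget $N$} fixes sample sizes $n(s,a)$ with $\sum_{s,a}n(s,a)\le SAN$ before the instance is chosen. It then sees the samples, the rewards and the start distribution, and returns a policy by an arbitrary randomized rule.

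\paragraph{Optimization Oracle}
The planner is a black box that returns some policy $\mu$ for $\wh M$. Its error is
\[
\eopt(\mu)=\|\wh V^\star-\wh V^\mu\|_\infty .
\]
This also bounds $\|\wh Q^\star-\wh Q^\mu\|_\infty$, so it is the oracle guarantee of \citet{aky2020}. The policy may depend on the samples in any way.

\section{Main results}

Two obstacles stand between the earlier analyses and a sharp constant. First, $\wh V^\star$ depends on $\wh P$, and this dependence must be removed at no cost. Second, bounding one-step errors by standard deviations and summing them by the Cauchy--Schwarz inequality loses a constant factor.

We avoid the second loss by working with relative entropy. This cannot be done directly, because $\wh P_{s,a}$ may be very far from $P_{s,a}$ when $N\ll S$. However, only the action of $\wh P_{s,a}$ on the single vector $\wh V^\star$ matters. We show that this action is bounded by that of a distribution within relative entropy about $\log(SA)/N$ of $P_{s,a}$. This gives the following theorem.

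\begin{theorem}\label{thm:main}
Fix an MDP, a start distribution $\nu$, an integer $N\ge1$ and $\delta\in(0,1)$. Put
\[
L=\log\frac{3SA}{\delta},\qquad \theta=\frac{2H(B+L)}{N},\qquad \kappa=\min\big\{H,\;1+2\sqrt\theta+10\theta\big\}.
\]
Each of the following holds with probability at least $1-\delta$, simultaneously for all policies $\mu$:
\begin{align*}
\text{\rm(a)}&& \|V^\star-V^\mu\|_\infty&\le\frac{\Lambda}{\sqrt{2N}}\Big(\sqrt L+\sqrt{\log(3S/\delta)}\Big)+\kappa\,\eopt(\mu),\\
\text{\rm(b)}&& V^\star(\nu)-V^\mu(\nu)&\le\frac{\Lambda}{\sqrt{2N}}\Big(\sqrt L+2\sqrt{\log(23/\delta)}\Big)+\kappa\,\eopt(\mu),\\
\text{\rm(c)}&& V^\star(\nu)-V^\mu(\nu)&\le\gamma H^2\sqrt{\frac{2\log A}{N}}+\frac{4\Lambda}{\sqrt{2N}}\sqrt{\log(23/\delta)}+\kappa\,\eopt(\mu).
\end{align*}
Moreover, $\Lambda/\sqrt{2N}\le\sqrt{\pi H^3/(8N)}$.
\end{theorem}

Since $Q^\star-Q^\mu=\gamma P(V^\star-V^\mu)$, part (a) also bounds the loss in action values. The next theorem shows that no oblivious learner improves on the leading term of (b).

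\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that
\[
S\ge1/c,\qquad \log S\le cH\log A,\qquad N\ge H\log(SA)/c .
\]
Then for every oblivious learner with budget $N$ there are an MDP and a start state $s_0$ such that, with probability at least $1-\eta$, the returned policy $\wh\mu$ satisfies
\[
V^\star(s_0)-V^{\wh\mu}(s_0)\ge(1-\eta)\,\Lambda\sqrt{\frac{\log(SA)}{2N}} .
\]
\end{theorem}

Let $N^\star_{\rm start}$ be the least budget with which some oblivious learner achieves $V^\star(\nu)-V^{\wh\mu}(\nu)\le\epsilon$ with probability at least $1-\delta$, for every MDP and every $\nu$. Define $N^\star_{\rm all}$ in the same way for the requirement $\|V^\star-V^{\wh\mu}\|_\infty\le\epsilon$.

\begin{corollary}\label{cor}
Consider any sequence of parameters with $\gamma\ge1/2$, $\delta\le1/2$ and
\[
S\to\infty,\qquad\log S=o(H\log A),\qquad\log(1/\delta)=o(\log(SA)),\qquad\epsilon=o(H).
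\]
Put $N_0=\Lambda^2\log(SA)/(2\epsilon^2)$. Then
\[
N^\star_{\rm start}=(1+o(1))N_0,\qquad (1-o(1))N_0\le N^\star_{\rm all}\le(4+o(1))N_0 .
\]
If also $\log S=o(\log A)$, then $N^\star_{\rm all}=(1+o(1))N_0$. The plug-in approach attains all the upper bounds. If $\gamma\to1$, then $N_0=(\pi/8+o(1))H^3\log(SA)/\epsilon^2$.
\end{corollary}

The statement about $N^\star_{\rm start}$ covers, for example, two actions and any growing number of states that is subexponential in $H$.

Part (c) of Theorem~\ref{thm:main} shows that Theorem~\ref{thm:lower} needs some upper limit on $S$. Beyond that limit, (c) has the right order. To see this, take $\eta=1/2$ and suppose that $S\ge A^{cH}\ge2/c$. Apply Theorem~\ref{thm:lower} to the $S'=\lfloor A^{cH}\rfloor$ least sampled states, making the others absorbing. For $N\ge H\log(S'A)/c$, this gives a loss of order $\gamma H^2\sqrt{\log A/N}$.

We now turn to computation. When $N\ge HL$, we have $\kappa=O(1+H\min\{1,B/N\})$. For $\gamma\ge1/2$ and smaller $N$, the bound in (a) is of the trivial order $H$ anyway. In particular, once $N\ge H(B+L)$ it is enough to plan to accuracy $\epsilon$ instead of $\epsilon/H$. For a planner whose cost scales as $\eopt^{-2}$, this saves a factor of order $H^2$. The order of $\kappa$ cannot be improved.

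\begin{theorem}\label{thm:opt}
There is an absolute constant $c'>0$ such that the following holds. Let $\gamma\ge1/2$, $2\le B<S$, $N\ge1$ and $\epsilon_0\in(0,H]$. There is an MDP with at most $B$ successors per pair in which, with probability at least $1/7$, some deterministic policy $\mu$ has $\eopt(\mu)\le\epsilon_0$ and
\[
\|V^\star-V^\mu\|_\infty\ge c'\min\Big\{H,\;\big(1+H\min\{1,B/N\}\big)\epsilon_0\Big\}.
\]
\end{theorem}

\section{Analysis}

We first prove three deterministic lemmas. We then construct the two tilted MDPs and deduce Theorem~\ref{thm:main}. The lower bounds come last.

\paragraph{Additional Notation}
Inequalities, products and scalar functions of vectors are taken componentwise. For a policy $\mu$, let $P^\mu$ be the $S\times S$ matrix with rows $\sum_a\mu(a|s)P_{s,a}$, and let $r^\mu(s)=\sum_a\mu(a|s)r(s,a)$. Then $V^\mu=(I-\gamma P^\mu)^{-1}r^\mu$. The matrix $(I-\gamma P^\mu)^{-1}$ is nonnegative and its rows sum to $H$. The symbols $\PP$ and $\E$ refer to the samples. The symbol $\Et^\mu_{P'}$ refers to a trajectory started from $\nu$ under the policy $\mu$ and the kernel $P'$, with the samples held fixed.

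For distributions $p,q$ on a finite set, $\KL(q\|p)$ is the relative entropy and $h^2(q,p)=\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2$. The function $h^2$ is jointly convex and satisfies $h^2\le\KL$. Besides the chain rule and Pinsker's inequality, we use three known facts.
\begin{itemize}
\item[(F1)] (Donsker--Varadhan.) For every function $f$, $\Et_q f\le\KL(q\|p)+\log\Et_pe^f$.
\item[(F2)] \citep[Theorem 11.6.1]{cover2006} If $q^*$ minimizes $\KL(\cdot\|p)$ over a closed convex set containing $q$, then $\KL(q\|q^*)+\KL(q^*\|p)\le\KL(q\|p)$.
\item[(F3)] \citep[Theorem I.3]{agrawal2020} If $\wh p$ is the empirical distribution of $N$ independent samples from a distribution $p$ on $k$ points, then $\E\exp(t\,\KL(\wh p\|p))\le(1-t/N)^{-(k-1)}$ for $0\le t<N$.
\end{itemize}

\subsection{Errors under a change of kernel}

We begin with the size of $\Lambda$.

\begin{lemma}\label{lem:Lambda}
For all $\gamma\in(0,1)$, we have $\gamma\frac{\sqrt\pi}{2}H^{3/2}\le\Lambda(\gamma)\le\frac{\sqrt\pi}{2}H^{3/2}$.
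\end{lemma}

\begin{proof}
Let $b_t=\Gamma(t+3/2)/\Gamma(t+1)$. The binomial series gives $\sum_{t\ge0}b_t\gamma^t=\frac{\sqrt\pi}2H^{3/2}$. By log-convexity, $\Gamma(t+1)^2\le\Gamma(t+\frac12)\Gamma(t+\frac32)$ and $\Gamma(t+\frac32)^2\le\Gamma(t+1)\Gamma(t+2)$. Hence $\sqrt t\le b_t\le\sqrt{t+1}$, and so $\Lambda\le\sum_tb_t\gamma^t\le\Lambda/\gamma$.
\end{proof}

The next lemma shows where $\Lambda$ comes from. Comparing values through a divergence between trajectory laws is a standard device (see e.g.\ \citealp{foster2024}).

\begin{lemma}\label{lem:sim}
Let $P'$ be a kernel with $\rho_{s,a}=\KL(P'_{s,a}\|P_{s,a})<\infty$, and let $V'^\mu$ be the value of $\mu$ under $P'$. Let $I_t$ be the relative entropy of the law of $(s_0,a_0,\dots,a_{t-1},s_t)$ under $P'$ with respect to its law under $P$. Let $\Delta_t$ be the total variation distance between these laws. Then
\[
|V'^\mu(\nu)-V^\mu(\nu)|\le\sum_{t\ge1}\gamma^t\Delta_t,\qquad 2\Delta_t^2\le I_t=\Et^\mu_{P'}\sum_{i<t}\rho_{s_i,a_i}.
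\]
In particular, if $\rho_{s,a}\le\rho$ whenever $\mu(a|s)>0$, then $\|V'^\mu-V^\mu\|_\infty\le\Lambda\sqrt{\rho/2}$.
\end{lemma}

\begin{proof}
Since $r^\mu$ takes values in $[0,1]$, the two expectations of $r^\mu(s_t)$ differ by at most $\Delta_t$, and $\Delta_0=0$. The second claim is Pinsker's inequality followed by the chain rule. For the last claim, use $I_t\le t\rho$ and let $\nu$ range over point masses.
\end{proof}

The third lemma will control the planning error. It says that the value of a nonnegative reward changes by at most a constant factor when each row of the kernel moves by $1/H$ in $h^2$.

\begin{lemma}\label{lem:amp}
Let $\theta>0$, and let $T,T'$ be stochastic matrices with $h^2(T(x,\cdot),T'(x,\cdot))\le\theta/H$ for all $x$. Then for every vector $g\ge0$,
\[
\|(I-\gamma T')^{-1}g\|_\infty\le\min\{H,\;1+2\sqrt\theta+10\theta\}\,\|(I-\gamma T)^{-1}g\|_\infty .
\]
\end{lemma}

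\begin{proof}
Let $w=(I-\gamma T)^{-1}g$. By scaling we may assume $\|w\|_\infty=1$. Then $0\le g\le w\le1$, which gives the bound $H$.

Put $\tau=\theta/H$, $e=(T'-T)w$ and $\Sigma(x)=\sum_yT'(x,y)(w(y)-w(x))^2$. We have
\[
e(x)=\sum_y\big(T'(x,y)-T(x,y)\big)\big(w(y)-w(x)\big).
\]
Use $a^2-b^2=2a(a-b)-(a-b)^2$ with $a=\sqrt{T'(x,y)}$ and $b=\sqrt{T(x,y)}$. The Cauchy--Schwarz inequality then gives $|e|\le2\sqrt{\tau\Sigma}+\tau$.

For $\lambda>0$ let $\Psi(z)=z+\lambda(2z-z^2)$. On $[0,1]$ we have $1\le\Psi'\le1+2\lambda$ and $z\Psi'(z)\le\Psi(z)\le1+\lambda$. As $\Psi$ is quadratic,
\[
T'\Psi(w)=\Psi(w)+\Psi'(w)(T'w-w)-\lambda\Sigma .
\]
Since $w-\gamma T'w=g-\gamma e$, it follows that
\begin{align*}
(I-\gamma T')\Psi(w)&\ge\Psi'(w)(g-\gamma e)+\gamma\lambda\Sigma\\
&\ge g-\gamma\Big[(1+2\lambda)\big(2\sqrt{\tau\Sigma}+\tau\big)-\lambda\Sigma\Big]
\;\ge\; g-\tau\Big(\frac1\lambda+5+6\lambda\Big).
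\end{align*}
The last step uses $2(1+2\lambda)\sqrt{\tau\Sigma}\le\lambda\Sigma+(1+2\lambda)^2\tau/\lambda$. Multiplying by $(I-\gamma T')^{-1}$ gives
\[
(I-\gamma T')^{-1}g\le1+\lambda+\theta(1/\lambda+5+6\lambda).
\]
For $\lambda=\sqrt{\theta/(1+6\theta)}$, the right side equals $1+5\theta+2\sqrt{\theta+6\theta^2}\le1+2\sqrt\theta+10\theta$.
\end{proof}

\subsection{Two tilted MDPs}

We now remove the dependence between $\wh P_{s,a}$ and $\wh V^\star$. We use the absorbing MDP of \citet{aky2020}, in the state-action form of \citet{li2024}. The idea of replacing a grid of absorbing values by the monotonicity of a scalar Bellman residual is due to \citet{zc2026}. The following form of that idea loses nothing in any tail bound.

\begin{lemma}\label{lem:dec}
Fix a pair $(s,a)$ and a deterministic function $F:\R^{\cS}\to\R$ that is $1$-Lipschitz for $\|\cdot\|_\infty$. There is a random vector $W$, independent of $\wh P_{s,a}$, such that
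\[
\wh P_{s,a}\cdot\wh V^\star-F(\wh V^\star)\qquad\text{and}\qquad\wh P_{s,a}\cdot W-F(W)
\]
always have the same sign.
\end{lemma}

\begin{proof}
For $u\in\R$, modify $\wh M$ so that action $a$ in state $s$ pays $u$ and leads to a new absorbing state with reward zero. Let $W_u\in\R^\cS$ be the optimal value of this MDP. The family $(W_u)_u$ does not involve the samples at $(s,a)$. The payment $u$ is collected at most once, so $\|W_u-W_{u'}\|_\infty\le|u-u'|$. For $\wh u=\wh Q^\star(s,a)$, the vector $\wh V^\star$ solves the Bellman optimality equation of the modified MDP, so $W_{\wh u}=\wh V^\star$.

Define
\[
\phi(u)=r(s,a)+\gamma F(W_u)-u,\qquad\wh\phi(u)=r(s,a)+\gamma\wh P_{s,a}\cdot W_u-u .
\]
Both functions are continuous, and all their difference quotients are at most $-(1-\gamma)$. Each therefore has exactly one zero. The zero of $\wh\phi$ is $\wh u$. Let $u_0$ be the zero of $\phi$, and set $W=W_{u_0}$. This vector is a function of the samples at the other pairs. Finally,
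\[
\gamma\big(\wh P_{s,a}\cdot\wh V^\star-F(\wh V^\star)\big)=-\phi(\wh u),\qquad\gamma\big(\wh P_{s,a}\cdot W-F(W)\big)=\wh\phi(u_0),
\]
and both right sides have the sign of $\wh u-u_0$.
\end{proof}

Define two kernels $P_+$ and $P_-$, row by row, by minimizing over distributions $q$ on $\cS$:
\begin{align*}
(P_+)_{s,a}&=\arg\min\big\{\KL(q\|P_{s,a}):\ q\cdot\wh V^\star\ge\wh P_{s,a}\cdot\wh V^\star\big\},\\
(P_-)_{s,a}&=\arg\min\big\{\KL(q\|P_{s,a}):\ q\cdot\wh V^\star\le\wh P_{s,a}\cdot\wh V^\star\big\}.
\end{align*}
Let $\rho^+_{s,a}$ and $\rho^-_{s,a}$ be the minimum values. They are finite because $\wh P_{s,a}$ is feasible. Write $V_\pm^\mu$ for the value of $\mu$ under $P_\pm$. These kernels appear only in the analysis. They trap $\wh V^\star$ in the following sense.

\begin{lemma}\label{lem:sand}
With probability at least $1-\delta/3$, all policies $\mu$ satisfy
\[
V_-^\mu\le\wh V^\star\le V_+^\mu+\kappa\,\eopt(\mu).
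\]
\end{lemma}

\begin{proof}
Let $g=\wh V^\star-r^\mu-\gamma\wh P^\mu\wh V^\star$. Then $g\ge0$ and $(I-\gamma\wh P^\mu)^{-1}g=\wh V^\star-\wh V^\mu$. By the definition of $P_\pm$,
\[
r^\mu+\gamma P_-^\mu\wh V^\star\le\wh V^\star\le r^\mu+g+\gamma P_+^\mu\wh V^\star .
\]
Hence $V_-^\mu\le\wh V^\star\le V_+^\mu+(I-\gamma P_+^\mu)^{-1}g$.

Apply (F3) with $t=N/2$, Markov's inequality and a union bound. With probability at least $1-\delta/3$, every pair has $\KL(\wh P_{s,a}\|P_{s,a})\le2(B+L)/N=\theta/H$. On this event, (F2) gives
\[
h^2\big(\wh P_{s,a},(P_+)_{s,a}\big)\le\KL\big(\wh P_{s,a}\|(P_+)_{s,a}\big)\le\theta/H .
\]
By convexity, the same bound on $h^2$ holds for the rows of $\wh P^\mu$ and $P_+^\mu$, for every $\mu$. Lemma~\ref{lem:amp} now gives $\|(I-\gamma P_+^\mu)^{-1}g\|_\infty\le\kappa\,\eopt(\mu)$.
\end{proof}

The main result of this section is that both tilted kernels are close to $P$, whatever the number of states.

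\begin{proposition}\label{prop:tail}
For every pair $(s,a)$, either sign, and every $z\ge0$, we have $\PP(N\rho^\pm_{s,a}>z)\le e^{-z}$. Consequently $\E\exp(N\rho_{s,a}^\pm/2)\le2$.
\end{proposition}

\begin{proof}
Let $F(v)=\max\{q\cdot v:\KL(q\|P_{s,a})\le z/N\}$. This function is $1$-Lipschitz, and $N\rho^+_{s,a}>z$ holds exactly when $\wh P_{s,a}\cdot\wh V^\star>F(\wh V^\star)$. By Lemma~\ref{lem:dec}, it suffices to show that for each fixed $v$ the event $E=\{\wh P_{s,a}\cdot v>F(v)\}$ has probability at most $e^{-z}$.

This is Chernoff's bound, and we recall the argument of \citet{csiszar1984}. Suppose $\PP(E)>0$. Conditionally on $E$, each of the $N$ samples has law $\bar q=\E[\wh P_{s,a}\mid E]$. Since $\bar q\cdot v>F(v)$, we have $\KL(\bar q\|P_{s,a})>z/N$. The conditional joint law of the samples has relative entropy $\log(1/\PP(E))$ with respect to $P_{s,a}^{\otimes N}$. Relative entropy with respect to a product is at least the sum over the marginals, so $\log(1/\PP(E))>z$.

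For $\rho^-_{s,a}$, replace the maximum in $F$ by a minimum and reverse the comparisons with $F$. The moment bound follows by integrating the tail.
\end{proof}

A union bound over pairs turns Proposition~\ref{prop:tail} into a bound at all states. From a given start distribution we can instead average along trajectories. The change of policy in the next proof is the importance weighting of \citet{kmn1999}.

\begin{lemma}\label{lem:start}
Fix a sign, a distribution $\nu$, a policy $\mu_0$, and numbers $C\ge1$ and $\delta'\in(0,1)$, none depending on the samples. With probability at least $1-\delta'$, every policy $\mu$ with $\mu(a|s)\le C\mu_0(a|s)$ for all $(s,a)$ satisfies
\[
|V_\pm^\mu(\nu)-V^\mu(\nu)|\le\gamma H^2\sqrt{\frac{2\log C}{N}}+\Lambda\sqrt{\frac{2\log(e^2/\delta')}{N}} .
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:sim} with $P'=P_\pm$. For $1\le t\le N/4$, put
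\[
\lambda=\frac N{2t}\ge2,\qquad R_t=\sum_{i<t}\rho^\pm_{s_i,a_i},\qquad Y_t=\Et_P^{\mu_0}e^{\lambda R_t}\ge1 .
\]
By convexity, $e^{\lambda R_t}\le\frac1t\sum_{i<t}\exp(N\rho^\pm_{s_i,a_i}/2)$. The trajectory law in $Y_t$ does not depend on the samples, so Proposition~\ref{prop:tail} gives $\E Y_t\le2$.

Under $P$, the law of $(s_0,a_0,\dots,s_t)$ for $\mu$ is at most $C^t$ times its law for $\mu_0$. By (F1),
\[
\lambda I_t=\Et^\mu_{P_\pm}[\lambda R_t]\le I_t+\log\Et_P^\mu e^{\lambda R_t}\le I_t+t\log C+\log Y_t .
\]
Since $(\lambda-1)I_t\ge\lambda I_t/2\ge\lambda\Delta_t^2$, we obtain
\[
\Delta_t^2\le\frac{2t}N\big(t\log C+\log Y_t\big).
\]
For $t>N/4$ this inequality holds trivially if we define $Y_t=e^2$.

Let $\omega_t=\gamma^t\sqrt t/\Lambda$, so that $\sum_{t\ge1}\omega_t=1$. Using $\sum_tt\gamma^t=\gamma H^2$ and the concavity of $\sqrt{\log y}$ on $[1,\infty)$, we get
\[
\sum_{t\ge1}\gamma^t\Delta_t\le\gamma H^2\sqrt{\frac{2\log C}N}+\Lambda\sqrt{\frac2N\log\sum_{t\ge1}\omega_tY_t}.
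\]
The variable $\sum_t\omega_tY_t$ does not depend on $\mu$ and has mean at most $e^2$. Markov's inequality and Lemma~\ref{lem:sim} finish the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

On the event of Lemma~\ref{lem:sand}, use its lower bound for $\mu^\star$ and its upper bound for $\mu$. This gives, for every $\mu$,
\begin{equation}\label{eq:decomp}
0\le V^\star-V^\mu\le\big(V_+^\mu-V^\mu\big)+\big(V^{\mu^\star}-V_-^{\mu^\star}\big)+\kappa\,\eopt(\mu).
\end{equation}
Each of the next four statements holds with probability at least $1-\delta/3$.
\begin{enumerate}
\item[(i)] For all $\mu$, $\|V_+^\mu-V^\mu\|_\infty\le\Lambda\sqrt{L/(2N)}$. This follows from Proposition~\ref{prop:tail} with $z=L$, a union bound over all pairs, and Lemma~\ref{lem:sim}.
\item[(ii)] $\|V^{\mu^\star}-V_-^{\mu^\star}\|_\infty\le\Lambda\sqrt{\log(3S/\delta)/(2N)}$. The argument is the same, using only the $S$ pairs $(s,\mu^\star(s))$.
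\item[(iii)] $V^{\mu^\star}(\nu)-V_-^{\mu^\star}(\nu)\le\Lambda\sqrt{2\log(23/\delta)/N}$. This is Lemma~\ref{lem:start} with $\mu_0=\mu^\star$ and $C=1$, since $3e^2<23$.
\item[(iv)] For all $\mu$, $V_+^\mu(\nu)-V^\mu(\nu)\le\gamma H^2\sqrt{2\log A/N}+\Lambda\sqrt{2\log(23/\delta)/N}$. This is Lemma~\ref{lem:start} with $\mu_0$ uniform and $C=A$.
\end{enumerate}
Substituting (i) and (ii) in \eqref{eq:decomp} proves (a). Statements (i) and (iii) prove (b), and statements (iv) and (iii) prove (c). The final claim is Lemma~\ref{lem:Lambda}. \qed

\subsection{A hard family of MDPs}

For Lemma~\ref{lem:sim} to be tight, the likelihood ratio of the whole trajectory should, to first order, be a function of a single fair sign at every time. That sign should also determine the reward. We achieve this with a chain of signs $\sigma_k\in\{-1,1\}$ for which $\sqrt k\,\sigma_k$ is a martingale whose increments have variance one.

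For $k\ge0$ and $\sigma,\sigma'\in\{-1,1\}$, let
\[
q_k(\sigma'|\sigma)=\frac12\Big(1+\sigma\sigma'\sqrt{\tfrac k{k+1}}\Big),\qquad\xi=\xi_k(\sigma,\sigma')=\sqrt{k+1}\,\sigma'-\sqrt k\,\sigma .
\]
Under $q_k(\cdot|\sigma)$, the variable $\sqrt{k+1}\,\sigma'$ has mean $\sqrt k\,\sigma$ and second moment $k+1$. Hence $\xi$ has mean $0$ and variance $1$. If $|\beta\xi|<1$ for both values of $\sigma'$, then $q_k(\sigma'|\sigma)(1+\beta\xi)$ is a distribution, and under it $\xi$ has mean $\beta$.

We hide one such tilted transition among many untilted ones. As is usual in lower bounds for MDPs, a tree gives access to many choices \citep{jaksch2010} and a self-loop slows the chain down \citep{azar2013}.

\paragraph{Parameters}
Assume the hypotheses of Theorem~\ref{thm:lower}. Put $\zeta=\eta/10$ and $m=\lceil\zeta^{-3}\rceil$. Throughout, $c$ is taken small enough in terms of $\zeta$ alone. Set
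\[
(p,D,J)=\begin{cases}(1,\;0,\;1)&\text{if }H\le\zeta^{-2}\quad\text{(short horizon)},\\
\big(1/(\zeta H),\;\lceil\log_AS\rceil,\;\lfloor S^{1-\zeta/2}\rfloor\big)&\text{if }H>\zeta^{-2}\quad\text{(long horizon)},\end{cases}
\]
and $K=J\lceil\zeta A/4\rceil$. In both cases $1/H\le p\le1$ and $J\le A^D$. We also have
\begin{equation}\label{eq:params}
2mJ(D+1)+2\le\zeta S/4,\qquad(SA)^{1-\zeta}\le K\le SA .
\end{equation}
The first inequality holds because $D+1\le\log_2S+2$ and $S\ge1/c$. For a long horizon, $K\ge\zeta S^{1-\zeta/2}A/8\ge S^{1-\zeta}A$. For a short horizon, $1/c\le S\le A^{c/\zeta^2}\le A^{\zeta/2}$, so $A$ is large and $(SA)^{1-\zeta}\le A^{1-\zeta/2}\le\zeta A/4$.

Define $\beta>0$ by
\begin{equation}\label{eq:beta}
(1+\zeta)Np\beta^2/2=(1-\zeta)^4\log K .
\end{equation}
Then $\beta^2\le2H\log(SA)/N\le2c$. Hence $|\beta\xi_k|\le2\beta\sqrt m\le\zeta$ for all $k<m$.

\paragraph{Construction}
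Fix the learner's sample sizes, and call a pair \emph{light} if $n(s,a)\le(1+\zeta)N$. At most $SA/(1+\zeta)$ pairs are not light, so at least $\zeta SA/2$ are light. Therefore at least $\zeta S/4$ states have at least $\zeta A/4$ light actions each. We build the MDP on such states, which is possible by \eqref{eq:params}. Unused states are absorbing with reward zero.

There is one \emph{block} for each $(k,\sigma)$ with $0\le k\le m$ and $\sigma=\pm1$. We call $k$ its stage. Every reward in block $(k,\sigma)$ equals $(1+\sigma)/2$. Each of the two blocks of stage $m$ is a single absorbing state, which is also its root.

Every other block is a tree whose nodes are the prefixes of $J$ distinct words in $\cA^D$. At an inner node, an action moves to the corresponding child if that child exists, and to a fixed child otherwise. An \emph{arm} is a pair consisting of a leaf and an action. In each tree we fix $K$ light arms as \emph{candidates}, and exactly one candidate is \emph{good}.

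An arm of block $(k,\sigma)$ stays at its leaf with probability $1-p$. It moves to the root of block $(k+1,\sigma')$ with probability
\[
p\,q_k(\sigma'|\sigma)(1+\beta\xi)\quad\text{if it is good},\qquad p\,q_k(\sigma'|\sigma)\quad\text{otherwise}.
\]
The start state $s_0$ is the root of block $(0,1)$.

For a block $b$ of stage less than $m$, let $\alpha_b(\mu)$ be the probability that $\mu$, started at the root of $b$, leaves $b$ through the good arm. We first show that the learner rarely finds good arms. The argument is the strong converse of channel coding \citep{wolfowitz1957}.

\begin{lemma}\label{lem:find}
For some placement of the good arms, the returned policy satisfies $\max_b\alpha_b(\wh\mu)\le\zeta$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Choose the good arms independently and uniformly among the candidates. Fix $b$ and condition on the good arms of the other blocks. Let $\E_0$ denote expectation when $b$ has no good arm. Let $\ell_i$ be the likelihood ratio of the samples when candidate $i$ is good, relative to this reference law. It is a product of at most $(1+\zeta)N$ independent factors $1+X$, where $X=0$ for a sample that stays and $X=\beta\xi$ for a sample that moves. Thus $\E_0X=0$, $\E_0X^2=p\beta^2$ and $|X|\le\zeta$.

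For $|x|\le\zeta$, Taylor's theorem gives $(1+x)^{1+\zeta}\le1+(1+\zeta)x+\frac{\zeta(1+\zeta)}{2(1-\zeta)}x^2$. With \eqref{eq:beta}, this yields
\[
\E_0\ell_i^{1+\zeta}\le K^{\zeta(1+\zeta)(1-\zeta)^3}\le K^{\zeta(1-\zeta)^2}.
\]

Let $\varphi_i$ be the probability that $\wh\mu$, started at the root of $b$, leaves through candidate $i$. All arms have the same exit probability, so $\varphi_i$ is a function of $\wh\mu$ alone. Also $\sum_i\varphi_i\le1$. For any $y>0$ we have $\ell_i\varphi_i\le y\varphi_i+y^{-\zeta}\ell_i^{1+\zeta}$. Taking $y=K^{1-\zeta}$,
\[
\E\,\alpha_b(\wh\mu)=\frac1K\sum_i\E_0[\ell_i\varphi_i]\le K^{-\zeta}+K^{-\zeta^2(1-\zeta)}\le2K^{-\zeta^2/2}.
\]
By Markov's inequality and a union bound over the $2m$ trees,
\[
\PP\Big(\max_b\alpha_b(\wh\mu)>\zeta\Big)\le4mK^{-\zeta^2/2}/\zeta\le\zeta,
\]
since $K\ge c^{-1/2}$. This holds on average over placements, and hence for at least one placement.
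\end{proof}

Next we compute the cost of missing the good arms.

\begin{lemma}\label{lem:cost}
If $\max_b\alpha_b(\mu)\le\zeta$, then $V^\star(s_0)-V^\mu(s_0)\ge\frac12(1-6\zeta)\beta\sqrt p\,\Lambda$.
\end{lemma}

\begin{proof}
Let $k_t$ be the stage at time $t$, and let $\sigma_k$ be the sign of the block visited at stage $k$. Under any policy, each stage before $m$ lasts $D$ steps plus a geometric number of steps with mean $1/p$. These durations are independent of each other, of the exit arms, and of the signs. So $(k_t)$ is independent of $(\sigma_k)$, and its law does not depend on the policy.

The mean of $\xi$ is $\beta$ for a good arm and $0$ for any other arm. Therefore
\[
\sqrt{k+1}\,\Et\sigma_{k+1}=\sqrt k\,\Et\sigma_k+\beta\Pr(\text{stage $k$ is left through a good arm}).
\]
For $1\le k\le m$, the policy that always goes to the good arm has $\Et\sigma_k=\beta\sqrt k$, while $\mu$ has $\Et\sigma_k\le\zeta\beta\sqrt k$. The reward at time $t$ is $(1+\sigma_{k_t})/2$. Hence
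\[
V^\star(s_0)-V^\mu(s_0)\ge\tfrac12(1-\zeta)\beta\,G,\qquad G=\sum_{t\ge0}\gamma^t\,\Et\sqrt{k_t}.
\]
It remains to show that $G\ge(1-5\zeta)\sqrt p\,\Lambda$.

The expected discount over one stage is $\bar\gamma=\gamma^{D+1}p/(1-\gamma+p\gamma)$. Thus $\sum_t\gamma^t\Pr(k_t\ge k)=H\bar\gamma^k$ for $k\le m$, and
\[
G=H\sum_{k=1}^m\big(\sqrt k-\sqrt{k-1}\big)\bar\gamma^k\ge(1-\bar\gamma^m)\,H(1-\bar\gamma)\Lambda(\bar\gamma).
\]
For the inequality, note that the infinite series sums to $(1-\bar\gamma)\Lambda(\bar\gamma)$. Its coefficients decrease, so the terms with $k>m$ make up at most a fraction $\bar\gamma^m$ of it.

For a short horizon, $p=1$ and $\bar\gamma=\gamma\le1-\zeta^2$. Then $\bar\gamma^m\le e^{-1/\zeta}\le\zeta$, and $G\ge(1-\zeta)\Lambda$.

For a long horizon, $\bar\gamma=\gamma^{D+1}/(\zeta+\gamma)$. This is at most $1/(1+\zeta)\le1-\zeta^2$, so again $\bar\gamma^m\le\zeta$. Moreover $D+1\le cH+2\le3\zeta^2H$, which gives
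\[
\bar\gamma\ge(1-3\zeta^2)(1-\zeta)\ge1-\zeta(1+3\zeta)\ge1-2\zeta .
\]
Applying Lemma~\ref{lem:Lambda} first to $\bar\gamma$ and then to $\gamma$,
\[
H(1-\bar\gamma)\Lambda(\bar\gamma)\ge\frac{\sqrt\pi}2\,\frac{H\bar\gamma}{\sqrt{1-\bar\gamma}}\ge(1-4\zeta)\frac{\sqrt\pi}2\,\frac H{\sqrt\zeta}\ge(1-4\zeta)\sqrt p\,\Lambda .
\]
Hence $G\ge(1-5\zeta)\sqrt p\,\Lambda$ in both cases.
\end{proof}

\subsection{The proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

By \eqref{eq:params} and \eqref{eq:beta}, we have $\beta\sqrt p\ge(1-\zeta)^3\sqrt{2\log(SA)/N}$. Take the placement from Lemma~\ref{lem:find}. By Lemma~\ref{lem:cost}, with probability at least $1-\zeta$ the learner loses at least
\[
(1-9\zeta)\,\Lambda\sqrt{\frac{\log(SA)}{2N}}
\]
at $s_0$. Since $\zeta=\eta/10$, this proves Theorem~\ref{thm:lower}.

For the corollary, Lemma~\ref{lem:Lambda}, $\gamma\ge1/2$ and $\epsilon=o(H)$ imply that $N_0/(H\log(SA))\to\infty$. Fix $\eta<1/2$. Far enough along the sequence, Theorem~\ref{thm:lower} applies to the budget $\lfloor(1-2\eta)^2N_0\rfloor$. It gives a loss greater than $\epsilon$ with probability at least $1-\eta>\delta$. As $\eta$ is arbitrary,
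\[
N^\star_{\rm all}\ge N^\star_{\rm start}\ge(1-o(1))N_0 .
\]
The upper bounds follow from Theorem~\ref{thm:main}(a) and (b) with an exact planner. Indeed, $L=(1+o(1))\log(SA)$, $\log(23/\delta)=o(L)$ and $\log(3S/\delta)\le L$. When $\log S=o(\log A)$, we also have $\log(3S/\delta)=o(L)$. The limit as $\gamma\to1$ is Lemma~\ref{lem:Lambda}. \qed

\subsection{The proof of Theorem~\ref{thm:opt}}

The MDP has a hub, $J=B-1$ spokes and a sink. The sink and any unused states are absorbing with reward $0$. All other rewards equal $1$. Put
\[
w=\frac1{2\max\{N,J\}},\qquad q=\frac{\epsilon_0}{2H}.
\]
At the hub, every action moves to each spoke with probability $w$ and stays otherwise. At a spoke, action $1$ returns to the hub. Every other action goes to the sink with probability $q$ and to the hub otherwise. Thus $V^\star=\wh V^\star=H$ at the hub and at the spokes.

Call a spoke \emph{hidden} if it does not occur among the samples of action $1$ at the hub, and its action $2$ has empirical sink probability at most $2q$. By independence and Markov's inequality, each spoke is hidden with probability at least $(1-Nw)/2\ge1/4$. The fraction of hidden spokes lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. We work on this event.

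Let $\mu$ take action $2$ at hidden spokes and action $1$ elsewhere. In $\wh M$, this policy never reaches a hidden spoke from the hub. Its empirical value is therefore $H$ at the hub and at least $H-2qH$ at every spoke. Hence $\eopt(\mu)\le\epsilon_0$.

Let $x$ be the true loss of $\mu$ at the hub. The loss is $\gamma x$ at a spoke that is not hidden. At a hidden spoke it is $\gamma(qH+(1-q)x)\ge\epsilon_0/4$. The probability of moving from the hub to a hidden spoke is
\[
b\ge Jw/8\ge\min\{1,B/N\}/32 .
\]
The Bellman equation at the hub gives $x\ge\gamma^2\big(x+bq(H-x)\big)$. Since $1-\gamma^2\le2/H$ and $\gamma^2\ge1/4$, either $x\ge H/2$ or $x\ge bH\epsilon_0/32$. Taking the larger of the losses at the hub and at a hidden spoke proves the theorem. \qed

\section{Conclusion}

In the regime of Corollary~\ref{cor}, the plug-in approach is asymptotically minimax among oblivious learners from a given start distribution, and the constant for long horizons is $\pi/8$. The same analysis gives a sample size per pair that does not depend on the number of states, and the correct order of the penalty for inexact planning.

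Some constants remain open. For the guarantee at all states, when $\log S$ is not negligible next to $\log A$, Corollary~\ref{cor} determines the sample complexity only within a factor of four. Theorem~\ref{thm:main} still applies when $\epsilon$ is comparable to $H$ or when $\log(1/\delta)$ is comparable to $\log(SA)$, but we do not claim that its constant is sharp there. Our lower bound also does not cover adaptive sampling. Since the tilted MDPs give tail bounds with no loss in the exponent, they may be useful for these questions too.

\end{document}
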